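# Which XML Twig Queries Can Be Learned by Asking?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of twig queries from a user who answers two kinds of questions: whether a document is an example of the intended query, and whether a proposed query is correct. We show that the difficulty comes from one syntactic configuration, a descendant step to a wildcard followed by a child step to a wildcard.

The Boolean and unary twig queries that avoid this configuration are exactly learnable in polynomial time. They include the anchored and path-subsumption-free queries of Staworko and Wieczorek, and up to equivalence all twig queries that lack wildcards, descendant edges, or branching. If the configuration is allowed at a single node, learning becomes as hard as learning arbitrary Boolean formulas. Under standard cryptographic assumptions it is then infeasible, whatever the form of the hypotheses.

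We also show that, when no questions can be asked, deciding whether some Boolean twig query fits given positive and negative examples is PSPACE-complete. This problem had been stated to be in NP.

## 1 Introduction

Twig queries are the core of XPath: child steps, descendant steps, wildcards and filters. Staworko and Wieczorek [16] proposed to infer them from examples, so that a user need not know the query language. They gave algorithms that learn restricted classes from positive examples, left the full classes open, and showed that negative examples make even consistency intractable. Later they proved that some twig queries cannot be singled out by polynomially many examples [17].

These obstacles concern a learner that only receives examples. A system with a user in the loop can do more. It can build a document and ask whether the intended query accepts it. It can also propose a query and receive a counterexample. This is Angluin's model of exact learning [2]. It overcomes similar obstacles for finite automata [1] and for conjunctive queries [7, 8]. We determine how far it overcomes them for twig queries.

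**Example 1.** The query
$$\mathtt{library}//\star[\mathtt{author}/\mathtt{marx}]/\mathtt{title}$$
selects the titles of works by Marx, wherever they are stored. It is not anchored in the sense of [16], because an inner wildcard is incident to a descendant edge. Our algorithm learns it. The query
$$\mathtt{library}//\star[\mathtt{author}/\mathtt{marx}]/\star/\mathtt{title}$$
contains the configuration $//\star/\star$ and lies outside our class. ∎

We call a twig query *tame* if it does not contain $//\star/\star$. Our main result is a dichotomy.

- Tame twig queries are exactly learnable in polynomial time, and the learned query is never larger than the target (Theorem 4.6).
- Twig queries that violate tameness at one node cannot be learned in polynomial time, even approximately, if there are pseudorandom functions computed by formulas of logarithmic depth (Theorem 5.4).

As a consequence we classify all fragments of Boolean twig queries obtained by restricting the kinds of steps (Corollary 5.5).

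Both halves turn on the same phenomenon. To examine one part of the target, a learner builds a document that satisfies all the other parts and leaves a hole for experiments. Below a descendant edge the target may slide to another position, and then the experiment measures something else. For tame queries this interference can be controlled. With $//\star/\star$ the target can force it, and so it can conceal a computation from every experiment that is not well formed.

Sliding also affects passive learning. Consistency of a sample with a twig query is stated in [16, Theorem 8.1] to be NP-complete, with the proof of membership omitted. We prove that for Boolean queries it is PSPACE-complete (Theorem 6.1). The stated upper bound therefore fails unless NP = PSPACE.

Section 2 fixes the notation and Section 3 introduces tame queries. Section 4 gives the learning algorithm, Section 5 the lower bound, and Section 6 the result on consistency. Related work is discussed in Section 7 and open problems in Section 8.

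## 2 Basic notions

**Trees and queries.** Fix an infinite set $\Sigma$ of symbols. A *label* is a set that contains at most one symbol and possibly the selection mark $\bullet$. The empty label is the wildcard $\star$, and a node carrying it is *blank*.

A *twig query* is a finite, unordered, rooted tree of labeled nodes, with child edges ($/$) and descendant edges ($//$). Its size $|q|$ is its number of nodes, and $q_x$ is the subquery rooted at the node $x$. A *tree* is a twig query without descendant edges. A *subtree* consists of a node and all its descendants. A *forest* is a finite set of trees, and $\ell(F)$ is the tree with root label $\ell$ and immediate subtrees $F$.

A *document* is a tree in which every node has a symbol. Boolean queries and their example documents carry no mark. Unary queries and their example documents carry exactly one, which is not at the root. These are the queries and decorated trees of [16]. Note that a selecting wildcard is not blank.

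**Embeddings.** An *embedding* of $q$ in a tree $t$ maps the root to the root, child edges to edges, descendant edges to nonempty downward paths, and each node to a node with a label containing its own. If one exists we write $t\models q$. We write $p\subseteq q$ if every tree satisfying $p$ satisfies $q$.

The query $q$ *matches* at a node if the subtree at that node satisfies $q$. It *occurs* in a tree or forest if it matches at some node. For trees, $s\le t$ means $t\models s$. In that case every query satisfied by $s$ is satisfied by $t$, and likewise for occurrence. All these relations are decidable in polynomial time.

The *weight* $\mathrm{wt}(q)$ is the largest number of non-blank nodes on a path from the root. Clearly $t\models q$ implies $\mathrm{wt}(q)\le\mathrm{wt}(t)$.

Given an embedding of $q$ in $t$, replace each descendant edge of $q$ by a path as long as its image, with blank inner nodes. The resulting tree $s$ is an *unfolding* of $q$ in $t$. It satisfies
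$$s\models q,\qquad s\le t,\qquad \mathrm{wt}(s)=\mathrm{wt}(q),\qquad |s|\le|q|\,(\mathrm{height}(t)+1).$$

**Learning framework.** The learner receives one positive example $t_0$ of a target $q$. Without it, even a one-node query over an infinite alphabet could not be found. The learner may then ask two kinds of questions.

- A *membership test* asks whether a given example is positive.
- An *equivalence test* proposes a hypothesis. The answer is a confirmation or an arbitrary example on which the hypothesis and $q$ differ.

A class is *exactly learnable in polynomial time* if some learner ends with a hypothesis equivalent to the target, for every target $q$ in the class. At every moment the time spent must be polynomial in $|q|$ and the size of the largest example received.

Membership tests decide $t\models q$ for arbitrary trees $t$. A symbol absent from $t_0$ is absent from $q$, so we may put it on all nodes that have no symbol. In the unary case we try each marked non-root node in turn as the only marked one.

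## 3 Tame twig queries

Every non-root node is of one of four kinds: $/a$, $/\star$, $//a$ or $//\star$. The kind records the incoming edge and whether the node is blank.

**Definition 1.** A twig query is *tame* if no $//\star$-node has a child that is a $/\star$-node.

Queries without wildcards, or without descendant edges, are tame. So are all the learnable classes of [16], where $//\star$-nodes can only be leaves. Every path query becomes tame by repeatedly rewriting $//\star/$ to the equivalent $/\star//$. The method of [16] does not apply to tame queries, because containment between them is not characterized by embeddings. An example is $a//b\subseteq\star/\star$.

The *guard* of a node $x$ of $q$ is its nearest ancestor-or-self $g$ that is not a $/\star$-node. A tree or forest is *$x$-safe* if $g$ is the root or $q_g$ does not occur in it. We use tameness only through the following immediate consequence of the definition.

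**Lemma 3.1.** *In a tame query, the guard of a $/\star$-node is the root or is not blank.*

## 4 Learning tame twig queries

Fix a tame target $q$ of size $n$.

Let $y$ be a non-root node of a query $p$. If $y$ is entered by a child edge, a tree $t$ *supports* $y$ when $t\models p_y$. If $y$ is entered by a descendant edge, $t$ supports $y$ when $p_y$ occurs in $t$. A forest supports $y$ if one of its trees does. Thus $\ell(F)\models p_x$ if and only if $\ell$ contains the label of $x$ and $F$ supports every child of $x$.

The learner keeps a list $W$ of distinct trees, closed under taking subtrees and under shrinking the root label. *Adding* a tree $s$ means appending the at most $4|s|$ trees needed to include $s$ and restore closure. A *least* tree of a set has the fewest nodes and, subject to that, a root label of smallest size. A *context* $D$ is a tree with a hole $\square$ into which a forest $F$ can be put, giving the tree $D[F]$.

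The algorithm is shown in Figure 1. The procedure `grow` looks for maximal sets of trees that fail to complete the current context. Each such set reveals a missing filter, which is then learned recursively.

```
algorithm grow(u, D, P)
Input: a node u of the hypothesis h, a context D, a sublist P of W
 1: for t in W, in order, do
 2:    F := the set of immediate subtrees of t
 3:    if F ⊆ P and D[F] ⊭ q and no child v of u has F ⊆ M_v then
 4:       create a new child v of u;  M_v := F
 5:       for s in P, in order, do
             if D[M_v ∪ {s}] ⊭ q then M_v := M_v ∪ {s}
 6:       T_v := P \ M_v
 7:       give v the root label ℓ of a least tree in T_v
 8:       P° := { s in P | no subtree of s is in T_v }
 9:       enter v by a //-edge if P° = M_v, and by a /-edge otherwise
10:       P_v := P if v is a /⋆-node, and P° otherwise
11:       D_v := D[M_v ∪ {ℓ(□)}];  grow(v, D_v, P_v)

algorithm learner(t₀)
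 1: W := empty;  add t₀, and add t₀ with its mark (if any) removed
 2: loop
 3:    ℓ := the root label of a least tree in W that satisfies q
 4:    h := a single node r labeled ℓ
 5:    D_r := ℓ(□);  P_r := W;  grow(r, D_r, P_r)
 6:    if h has an error then
 7:       take an error (v,t) with v deepest; add the tree of Lemma 4.4
 8:    else test h for equivalence; return h or add the counterexample
```
*Figure 1. The learning algorithm.*

An *error at $v$* is a pair $(v,t)$, where $v$ is a node of $h$ with parent $u$ and $t\in P_u$, such that exactly one of "$t$ supports $v$" and "$t\in T_v$" holds. The learner can find all errors without asking anything.

**Example 2.** Let $q=r//\star[a]/b$ and $t_0=r(c(d(a,b)))$. At the root, `grow` finds $M_v=\{a,b,\star\}$. The least remaining tree is $\star(a,b)$, and $v$ becomes a $//\star$-node. If $a$ precedes $b$ in $W$, the first hypothesis is $r//\star//b$. The negative counterexample $r(c(b))$ changes it to $r//\star[.//a]/b$. The negative counterexample $r(c(d(a),b))$ then yields $q$. ∎

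### 4.1 What the tests measure

For a node $y$ of $q$, let $W_y$ consist of the trees of $W$ in which $q_y$ does not occur. It has the same closure properties as $W$.

For the analysis we associate with each node $u$ of $h$ a set $X_u$ of nodes of $q$. For the root of $h$, this set contains just the root of $q$. Let $Y_u$ be the set of all children of nodes in $X_u$. For a child $v$ of $u$, let $X_v$ consist of the nodes of $Y_u$ that $M_v$ does not support.

**Lemma 4.1.** *The following hold for every node $v$ of $h$. In (b) and (c), $v$ is not the root and $u$ is its parent.*

- *(a) $X_v$ is nonempty, and all its nodes have the label of $v$.*
- *(b) For every $y\in X_v$, the set $T_v$ consists of the trees of $P_u$ that support $y$.*
- *(c) If $v$ is not a $/\star$-node, then $P_v=W_y$ for every $y\in X_v$. If some $y\in X_v$ is entered by a descendant edge, then so is $v$.*
- *(d) $P_v$ supports all of $Y_v$ and is $y$-safe for every $y\in X_v$.*
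- *(e) Let $F$ be any forest. If $F$ supports all of $Y_v$, then $D_v[F]\models q$. If, for some $y\in X_v$, the forest $F$ is $y$-safe and fails to support a child of $y$, then $D_v[F]\not\models q$.*

**Proof.** At the root, (a) follows from closure under shrinking labels, (d) from $t_0\in W$, and (e) from the semantics. Let $v$ be a child of $u$, and assume the lemma for $u$ and its ancestors.

By (d) and (e) for $u$, a forest $F\subseteq P_u$ satisfies
$$D_u[F]\models q\iff F\text{ supports all of }Y_u.\tag{1}$$
After line 5, $M_v$ is a maximal subset of $P_u$ for which both sides fail. Hence $X_v$ is nonempty, and every tree of $T_v$ supports every node of $X_v$. This gives (b). By (d) for $u$, the set $T_v$ is nonempty.

Let $t$ be the least tree chosen in line 7, and let $y\in X_v$. Some subtree of $t$ satisfies $q_y$. That subtree belongs to $T_v$, so it is $t$ itself. Shrinking the root label of $t$ to the label of $y$ again gives a member of $T_v$. Hence $y$ has label $\ell$, which proves (a).

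By (b), $P^\circ=P_u\cap W_y$ for every $y\in X_v$. By (c) and line 10 at the nodes above $v$, the set $P_u$ is $W$, or is $W_g$ for a proper ancestor $g$ of $y$. An occurrence of $q_g$ contains one of $q_y$. So $W_y\subseteq P_u$ and $P^\circ=W_y$. If $y$ is entered by a descendant edge, then (b) also gives $P^\circ=M_v$. This proves (c).

The immediate subtrees of the least tree $t$ lie in $P^\circ\subseteq P_v$ and support all of $Y_v$. If $y\in X_v$ is a $/\star$-node, it has the same guard as its parent, so $P_v\subseteq P_u$ is $y$-safe. Otherwise $y$ is its own guard, and $P_v=W_y$ by (a) and (c). This proves (d).

If $F$ supports all of $Y_v$, then $\ell(F)$ supports all of $X_v$. So $M_v\cup\{\ell(F)\}$ supports all of $Y_u$, and $D_v[F]\models q$.

Finally, let $F$ be $y$-safe and fail to support a child of $y\in X_v$. Let $x$ be the parent of $y$ and put $s=\ell(F)$, so that $s\not\models q_y$. We claim that $s$ is $x$-safe and does not support $y$.

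- Suppose $y$ is not a $/\star$-node. Then $q_y$ does not occur in $F$, and therefore not in $s$. Both claims follow.
- Suppose $y$ is a $/\star$-node. Then $s$ does not support $y$, and its root is blank by (a). Let $g$ be the common guard of $x$ and $y$. If $g$ is not the root of $q$, then it is not blank by Lemma 3.1, so $q_g$ does not match at the root of $s$. It does not occur in $F$ either.

Thus $M_v\cup\{s\}$ is $x$-safe and does not support $y$. By (e) for $u$, we get $D_v[F]\not\models q$. ∎

Distinct children of $u$ have distinct sets $M_v$, by line 3. So by (b) their sets $X_v$ are disjoint. Since the nodes of $X_v$ have the same depth as $v$, all the sets $X_v$ are pairwise disjoint. Consequently `grow` terminates and $|h|\le n$.

**Lemma 4.2.** *Suppose that there is no error at a child of $u$. Let $t\in W$ have all its immediate subtrees in $P_u$. Then $t\models h_u$ if and only if $t\models q_x$ for all $x\in X_u$.*

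**Proof.** The root labels agree by Lemma 4.1(a). Let $F$ be the set of immediate subtrees of $t$. By (1) and lines 3–5, $F$ supports all of $Y_u$ exactly when it is contained in no $M_v$ with $v$ a child of $u$. This means that $F$ meets every such $T_v$. As there are no errors at these nodes, it means that $F$ supports every child of $u$. ∎

In particular, a hypothesis without errors agrees with $q$ on all of $W$.

### 4.2 Repairing errors

Line 10 hides some trees from the recursive call, so errors are possible. We now show how to turn a hidden tree into a useful one.

**Lemma 4.3.** *A deepest node $v$ with an error is a $/a$-node.*

**Proof.** Let $u$ be the parent of $v$, and let $t\in P_u$ have all its immediate subtrees in $P_v$. By Lemma 4.1(b,c), $t\in T_v$ if and only if $t\models q_y$ for all $y\in X_v$. Indeed, if $y$ is entered by a descendant edge, then $P_v=W_y$, so $q_y$ can match only at the root of $t$. Lemma 4.2 now gives
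$$t\in T_v\iff t\models h_v.\tag{2}$$

If $v$ is a $/\star$-node, then $P_v=P_u$. So (2) holds on all of $P_u$, and there is no error at $v$.

If $v$ is entered by a descendant edge, then $P_v=P^\circ=M_v$. For $t\in M_v$, (2) applies to all subtrees of $t$ and shows that $h_v$ does not occur in $t$. For $t\in T_v$, it applies to a smallest subtree of $t$ in $T_v$ and shows that $h_v$ occurs in $t$. Again there is no error at $v$. ∎

Let $(v,t)$ be an error at a $/a$-node with parent $u$. By Lemma 4.1(a,c), all nodes of $X_v$ are entered by child edges and have the same non-blank label. Let $p$ be obtained by gluing the roots of the queries $q_y$ for $y\in X_v$. Then $t$ satisfies exactly one of $h_v$ and $p$.

**Lemma 4.4.** *In polynomial time, using membership tests, one can find a tree $s\le t$ that satisfies exactly one of $h_v$ and $p$, and has*
$$\mathrm{wt}(s)\le\mathrm{wt}(p),\qquad |s|\le n\,(\mathrm{height}(t)+1).$$

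**Proof.** If $t\models h_v$, take an unfolding of $h_v$ in $t$. It fails $p$ because $t$ does. By Lemma 4.1(a), the sequence of labels on any path of $h_v$ is also found on a path of $p$. This gives the bound on the weight.

Now assume $t\models p$. Every $s\le t$ fails $h_v$ and is $x$-safe for all $x\in X_u$. By Lemma 4.1(e), $s\models p$ if and only if $D_u[M_v\cup\{s\}]\models q$. So we can test $p$ on all such trees.

To *prune* a tree, delete leaves as long as $p$ remains satisfied. A pruned tree $s\le t$ has at most $n$ leaves, so it obeys the size bound.

Let $w$ be a non-blank, non-root node of $s$. Let $w_1,\dots,w_k=w$ be the non-blank, non-root nodes on the path to $w$. Define $s^w\le s$ as follows. For each $i<k$, give $w_i$ a new sibling: a copy of the subtree of $s$ at $w_i$, with its root made blank. Then make $w$ blank.

Start with $s$ equal to the pruned $t$. While some $s^w$ satisfies $p$, replace $s$ by the pruned $s^w$.

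*The loop is short.* The natural map from the new tree to $s$ is onto, since its image satisfies $p$ and $s$ is pruned. Preimages of blank nodes are blank. A preimage of $w$ is either $w$ itself, now blank, or lies in one of the copies, whose blank root is a preimage of some $w_i$. So the number of blank nodes strictly increases, and it is limited by the size bound.

*The final tree has small weight.* Otherwise, since the root is not blank, we can choose $w$ with $k+1>\mathrm{wt}(p)$. Take an unfolding $s_0$ of $p$ in $s$, with its embedding in $s$. Consider the topmost blank nodes of $s_0$ that are mapped into $\{w_1,\dots,w_{k-1}\}$, and redirect their subtrees to the corresponding copies. A node still mapped to $w$ has $k$ non-blank proper ancestors, so it is blank. We have thus embedded $s_0$ in $s^w$. Hence $s^w\models p$, and the loop would have continued. ∎

### 4.3 Convergence

The hypothesis is rebuilt in every round, so we need a measure of progress. Consider the following $2n+1$ properties of a tree: "satisfies $q_x$" and "$q_x$ occurs in it", for each node $x$ of $q$, and the false property. The *profile* of $W$ is the set of triples $(A,B,C)$ of these properties such that some tree in $W$ has $A$ but neither $B$ nor $C$. The profile can only grow.

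**Lemma 4.5.** *Let $W'$ be obtained from $W$ by adding a tree, and suppose that they have the same profile. Then the hypothesis $h'$ built from $W'$ is $h$ with possibly further nodes attached, and the nodes of $h$ keep their sets $X_u$.*

**Proof.** We compare the two runs from the root down. Suppose that a node $u$ has the same set $X_u$ in both. Suppose also that, for some property $C$, the lists $P_u$ and $P'_u$ consist of the trees of $W$ and $W'$ that lack $C$. This holds at the root.

The second run treats the old trees first. Assume that so far it has created the same children of $u$, with $M'_v\cap W=M_v$. By (1), line 3 has the same outcome for the next old tree. If a child $v$ is created, line 5 first goes through $P_u$ and reaches $M_v$.

All nodes of $X_v$ are supported by the same trees of $P_u$. The profile records this, so they are also supported by the same trees of $P'_u$. The rest of line 5 therefore adds only trees that support none of them. So $X_v$ is unchanged, and so is the label of $v$.

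Fix $y\in X_v$. The edge to $v$ is a descendant edge exactly when every tree of $P_u$ in which $q_y$ occurs supports $y$. The profile records this too. Finally, line 10 and Lemma 4.1(c) give the induction hypothesis for $v$. ∎

**Theorem 4.6.** *Tame twig queries, Boolean or unary, are exactly learnable in polynomial time. For a target of size $n$ the learner makes $O(n^4)$ equivalence tests, each with a twig query of size at most $n$.*

**Proof.** Let $e$ be the greatest depth of a node with an error, or $0$ if there is none. We show that the triple
$$(\text{size of the profile},\ |h|,\ e)$$
increases lexicographically from each round to the next. By Lemma 4.5 we may assume that the profile, $h$ and all sets $X_u$ stay the same. Primes refer to the new round.

If a counterexample was added, then $e$ was $0$. Now $h$ disagrees with $q$ on $W'$, so there is an error by Lemma 4.2.

Otherwise the tree $s$ of Lemma 4.4 was added for an error $(v,t)$. Let $u$ be the parent of $v$. Since $s\le t$ and $t\in P_u$, all subtrees of $s$ lie in $P'_u$. The root of $s$ is not blank, so its proper subtrees have weight below $\mathrm{wt}(p)$. They fail $p$, and hence are not in $T'_v$. The immediate subtrees of $s$ therefore lie in $P'_v$. But $s$ satisfies exactly one of $h_v$ and $p$. By Lemma 4.2 there is now an error at a child of $v$, so $e$ has increased.

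Thus there are $O(n^5)$ rounds, of which $O(n^4)$ have $e=0$. Let $N$ bound the size of the examples received so far. Every added tree has height less than $N$ and size at most $nN$. So $W$ has polynomial size. Each context consists of at most $n$ nodes with subsets of $W$ attached, so each round takes polynomial time.

It remains to check that unary hypotheses are well formed. By Lemma 4.1(a) and disjointness, $h$ has at most one mark, and not at the root. When $h$ is tested for equivalence, it accepts $t_0$ and rejects $t_0$ without its mark. So it has exactly one. ∎

## 5 Impact of wildcards below descendant edges

We use logical notation. The query $\Diamond p$ is a blank root with a child edge to $p$, and $\Diamond^+p$ is the same with a descendant edge. The conjunction $p\wedge p'$ glues two roots with compatible labels. A symbol denotes a one-node query.

### 5.1 A disjunction that holds on all trees

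Miklau and Suciu [14] showed that a twig query behaves like a union on specially prepared trees. This is not enough against a learner, who chooses the trees. In the next lemma the query itself forces the preparation.

**Lemma 5.1.** *Let $R\subseteq Q_0$ and $R\subseteq Q_1$. Define*
$$V=\Diamond(\mathtt v\wedge\Diamond R\wedge\Diamond^2R\wedge\Diamond^4R),\qquad
q=\Diamond^+\big(\Diamond^6Q_1\wedge\Diamond(\Diamond^6Q_0\wedge\Diamond^+V)\big).$$
*A tree satisfies $q$ if and only if one of the following holds:*

- *(A) $V$ matches at depth at least 5;*
- *(B) $\Diamond^6Q_1\wedge\Diamond^2V$ matches at depth at least 1;*
- *(C) $\Diamond^6Q_0\wedge\Diamond^2V$ matches at depth at least 2.*

**Proof.** The query $q$ asks for a non-root node $u_1$ matching $\Diamond^6Q_1$, a child $u_0$ of $u_1$ matching $\Diamond^6Q_0$, and a match of $V$ at some distance $j\ge1$ below $u_0$. The cases $j=1$, $j=2$ and $j\ge3$ give (B), (C) and (A), respectively.

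Conversely, the ancestors at distances 1, 3 and 4 of a match of $V$ all match $\Diamond^6R$. Take for $(u_1,u_0)$ the ancestors at distances $(4,3)$ in case (A), $(2,1)$ in case (B), and $(3,2)$ in case (C). ∎

We will put a secret formula in $Q_0$ and let $Q_1$ detect ill-formed inputs. On such inputs $q$ is true regardless of the secret.

### 5.2 Encoding formulas

A formula of *level 0* is a conjunction of literals $x_i=c$, with $1\le i\le n$ and $c\in\{0,1\}$. A formula of *level $k+1$* is a conjunction of disjunctions $f_0\vee f_1$ of formulas of level $k$. A formula of depth at most $d$, with binary connectives and negations at the leaves, can be written at level $d$ in size $O(4^d)$, by using $f\equiv f\vee f$.

As in [14], a bit is encoded by the length of a path. For a symbol $\sigma$ put
$$\mathrm{bit}(\sigma)=\Diamond(\sigma\wedge\Diamond^+\Diamond\mathtt e),\quad
\mathrm{bit}_0(\sigma)=\Diamond(\sigma\wedge\Diamond\Diamond\mathtt e),\quad
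\mathrm{bit}_1(\sigma)=\Diamond(\sigma\wedge\Diamond\Diamond^+\Diamond\mathtt e).$$
A node matches the first query if and only if it matches one of the other two. Translate formulas by
$$\langle x_i=c\rangle=\mathrm{bit}_c(\mathtt x_i),\qquad
\langle f\wedge f'\rangle=\langle f\rangle\wedge\langle f'\rangle,$$
$$\langle f_0\vee f_1\rangle=\Diamond\big(\mathrm{bit}(\mathtt s)\wedge\Diamond(\mathtt l_0\wedge\langle f_0\rangle)\wedge\Diamond(\mathtt l_1\wedge\langle f_1\rangle)\big).$$

We also need two queries that do not depend on the formula:
$$U_0=\bigwedge_{i,c}\mathrm{bit}_c(\mathtt x_i),\qquad
U_{k+1}=\Diamond\big(\mathrm{bit}(\mathtt s)\wedge\Diamond(\mathtt l_0\wedge U_k)\wedge\Diamond(\mathtt l_1\wedge U_k)\big),$$
$$G_0=\bigwedge_i\mathrm{bit}(\mathtt x_i),\qquad
G_{k+1}=\bigwedge_{c\in\{0,1\}}\Diamond\big(\mathrm{bit}_c(\mathtt s)\wedge\Diamond(\mathtt l_c\wedge G_k)\wedge\Diamond(\mathtt l_{1-c}\wedge U_k)\big).$$
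By induction, $U_k\subseteq\langle f\rangle$ for every $f$ of level $k$.

Write $\Diamond_cp=\Diamond(\mathrm{bit}_c(\mathtt s)\wedge\Diamond(\mathtt l_c\wedge p))$, and define $\Diamond_w$ for binary words $w$ by composition. Let $\nu\in\{0,1\}^n$. A node is *$k$-faithful to $\nu$* if it matches no query $\Diamond_w\mathrm{bit}_{1-\nu_i}(\mathtt x_i)$ with $|w|=k$.

**Lemma 5.2.** *Let $f$ have level $k$, and let $u$ be $k$-faithful to $\nu$. If $u$ matches $\langle f\rangle$, then $f(\nu)=1$. If $u$ matches $G_k$ and $f(\nu)=1$, then $u$ matches $\langle f\rangle$.*

**Proof.** The case $k=0$ is immediate. For $k>0$ it suffices to treat $f=f_0\vee f_1$.

Suppose $u$ matches $\langle f\rangle$. The witnessing child matches $\mathrm{bit}_c(\mathtt s)$ for some $c$. Its witnessing $\mathtt l_c$-child is $(k-1)$-faithful and matches $\langle f_c\rangle$. So $f_c(\nu)=1$.

Suppose $u$ matches $G_k$ and $f_c(\nu)=1$. Take the child that witnesses the conjunct $c$ of $G_k$. Its witnessing $\mathtt l_c$-child is $(k-1)$-faithful and matches $G_{k-1}$, hence $\langle f_c\rangle$. Its witnessing $\mathtt l_{1-c}$-child matches $U_{k-1}$, hence $\langle f_{1-c}\rangle$. ∎

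### 5.3 The simulation

**Lemma 5.3.** *Fix $n$ and $d$. There are Boolean twig queries $q_f$, for the formulas $f$ of depth at most $d$, and documents $t_\nu$, for $\nu\in\{0,1\}^n$, all computable in time $\mathrm{poly}(n,2^d)$, with these properties.*

1. *$t_\nu\models q_f$ if and only if $f(\nu)=1$.*
2. *From any tree $t$ one can compute, in time $\mathrm{poly}(|t|,n,2^d)$ and without knowing $f$, a bit $\beta$ and a set $J$ of at most $|t|$ valuations such that*
$$t\models q_f\iff\beta=1\ \text{ or }\ f(\nu)=1\text{ for some }\nu\in J.$$
3. *The query $q_f$ has no $//a$-node, and only one of its $//\star$-nodes has a $/\star$-child.*

**Proof.** Write $f$ at level $d$. Let $E_1,\dots,E_m$, where $m=n4^d$, list the *conflicts*
$$\mathtt g\wedge\Diamond_w\mathrm{bit}_0(\mathtt x_i)\wedge\Diamond_{w'}\mathrm{bit}_1(\mathtt x_i),\qquad |w|=|w'|=d,\quad 1\le i\le n.$$
A $d$-faithful node matches no conflict. Conversely, a $\mathtt g$-node $u$ that matches no conflict is $d$-faithful to the valuation $\nu(u)$ whose $i$-th bit is 1 exactly when $u$ matches some $\Diamond_w\mathrm{bit}_1(\mathtt x_i)$ with $|w|=d$.

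Let $E=\mathtt g\wedge G_d\wedge U_d\wedge E_1\wedge\dots\wedge E_m$. Let $\mathrm{chain}(p_1,\dots,p_k)$ be a path of $k$ nodes labeled $\mathtt b$, with $p_j$ attached to the $j$-th node, all by child edges. Put
$$H[p]=\mathtt k\wedge\Diamond\Diamond\,\mathrm{chain}(\underbrace{E,\dots,E}_{m-1},\,p,\,\underbrace{E,\dots,E}_{m-1}).$$
We obtain $q_f$ from Lemma 5.1 with
$$Q_0=H[\mathtt g\wedge G_d\wedge\langle f\rangle],\qquad
Q_1=\mathtt k\wedge\Diamond^+\Diamond\,\mathrm{chain}(E_1,\dots,E_m),\qquad R=H[E].$$
The inclusions $R\subseteq Q_0$ and $R\subseteq Q_1$ hold, and only $Q_0$ depends on $f$. Property 3 holds by inspection. The exceptional node is the child of the root.

*Property 2.* Set $\beta=1$ if (A) or (B) holds, and in that case take $J=\emptyset$. Otherwise set $\beta=0$ and consider the query
$$\Diamond^+\Diamond\big(\Diamond^6H[\mathtt g\wedge G_d]\wedge\Diamond^2V\big).$$
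Compute the set $I$ of images, under its embeddings in $t$, of the root of the displayed argument $\mathtt g\wedge G_d$. This is the evaluation of a unary twig query. Condition (C) holds if and only if some $u\in I$ matches $\langle f\rangle$.

No $u\in I$ matches a conflict $E_j$. Otherwise we could align position $j$ of the chain in $Q_1$ with the middle of the long chain. The other positions meet matches of $E$, so (B) would hold.

By Lemma 5.2, a node $u\in I$ matches $\langle f\rangle$ if and only if $f(\nu(u))=1$. Take $J=\{\nu(u):u\in I\}$.

*Property 1.* Define $G_d^\nu$ by the same recursion as $G_d$, but starting from $G_0^\nu=\bigwedge_i\mathrm{bit}_{\nu_i}(\mathtt x_i)$. Obtain $t_\nu$ from
$$\Diamond^2\big(\Diamond^6H[\mathtt g\wedge G_d^\nu]\wedge\Diamond^2V\big)$$
by turning all edges into child edges and putting a fresh symbol on the blank nodes.

Let $u$ be the node of $t_\nu$ that comes from the root of $\mathtt g\wedge G_d^\nu$. It matches $G_d$. It is also $d$-faithful to $\nu$. Indeed, from the root of a copy of $G_{k+1}^\nu$, the operator $\Diamond_c$ can only lead to the root of a copy of $G_k^\nu$, and a copy of $G_0^\nu$ matches no $\mathrm{bit}_{1-\nu_i}(\mathtt x_i)$.

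The symbol $\mathtt v$ occurs once in $t_\nu$, so $V$ matches at a single node, of depth 4. Hence (A) fails, and (B) and (C) can hold only at the node of depth 2. The $\mathtt k$-nodes inside the copy of $V$ are at distances 4, 5 and 7 from that node. So $Q_0$ or $Q_1$ must match at the $\mathtt k$-node above $u$.

There $Q_1$ fails, because any $m$ consecutive $\mathtt b$-nodes include the middle one, whose only $\mathtt g$-child $u$ matches no conflict. And $Q_0$ matches exactly when $u$ matches $\langle f\rangle$. By Lemma 5.2 this means $f(\nu)=1$. ∎

We use the following assumption.

**(PRF)** *There is a family of keyed functions $\{0,1\}^n\to\{0,1\}$, each computed by a formula of depth $O(\log n)$, such that no probabilistic polynomial-time algorithm with oracle access distinguishes a random member from a random function with non-negligible advantage.*

Naor and Reingold [15] construct such families, even in $\mathrm{TC}^0$, under either the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers.

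**Theorem 5.4.** *Assume (PRF). Boolean twig queries are not exactly learnable in polynomial time. Nor can a polynomial-time learner with membership tests and random labeled examples guarantee, for every distribution, error at most $1/10$ with probability at least $9/10$.*

*This holds for arbitrary hypotheses that can be evaluated in polynomial time, and already for targets with property 3 of Lemma 5.3. The same is true of unary queries.*

**Proof.** Suppose an approximate learner exists, and let $f$ be given as an oracle. Run the learner for its polynomial time bound. Supply examples $(t_\nu,f(\nu))$ with $\nu$ uniform, and answer membership tests by property 2. Then compare the value of its hypothesis on $t_\nu$ with $f(\nu)$, for a new uniform $\nu$.

If $f$ belongs to the family, we have simulated the target $q_f$ exactly, so the values agree with probability at least $0.81$. If $f$ is random, only polynomially many of its values were inspected, so they agree with probability at most $1/2+o(1)$. This contradicts (PRF).

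An exact learner yields an approximate one when equivalence tests are replaced by random sampling [2]. Any document satisfying (A) serves as its initial positive example.

For unary queries, give the roots of $q_f$ and of the examples a marked child with a new symbol. A membership test is positive exactly when its marked node is such a child and the tree satisfies $q_f$. So the same simulation applies. ∎

**Corollary 5.5.** *Let $S\subseteq\{/a,\ /\star,\ //a,\ //\star\}$, and consider the Boolean twig queries whose non-root nodes have kinds in $S$. If $S$ omits one of $/a$, $/\star$ and $//\star$, they are exactly learnable in polynomial time. Otherwise they are not, assuming (PRF).*

**Proof.** If $S$ omits $/\star$ or $//\star$, the queries are tame.

Suppose $S$ omits $/a$. By induction, a subquery with a blank root that matches at a node also matches at its parent. So every $//\star$-node can be turned into a $/\star$-node, which gives an equivalent tame query of the same size.

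The remaining case is Theorem 5.4. ∎

## 6 Consistency without questions

The *consistency problem* asks whether some Boolean twig query accepts given positive documents and rejects given negative ones. Sliding lets two branches of a query be tested against the same part of a negative example. This allows a small tree to play the universal player in a game.

**Theorem 6.1.** *Consistency for Boolean twig queries is PSPACE-complete. Hardness holds with one negative example, and for every class of twig queries that contains the wildcard-free ones.*

**Proof.** *Upper bound.* Without positive examples, a one-node query with a fresh symbol is consistent. Otherwise let $\bar u$ contain one node of each positive example, and let $v$ be a node of a negative one. Call $(\bar u,v)$ *separable* if some query matches at all of $\bar u$ but not at $v$. This holds exactly when one of the following is true:

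- all nodes of $\bar u$ have the same symbol, and $v$ has another;
- for some tuple $\bar u'$ of children of $\bar u$, the pair $(\bar u',v')$ is separable for every child $v'$ of $v$;
- the same holds with proper descendants in place of children.

These conditions are necessary because a query fails through its root label or through one of its branches. They are sufficient because the witnesses for different $v'$ all match at $\bar u'$, so they can be glued at their roots. The recursion has linear depth and runs in polynomial space. Again by gluing, the sample is consistent if and only if the tuple of positive roots is separable from each negative root.

*The reduction.* Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in this order, and a 3CNF matrix in which every variable occurs. Put
$$\eta=4n+2,\qquad K=2\eta+1,\qquad L=2K.$$
We use the symbol $a$ and the *markers* $m_i^0$, $m_i^1$ and $\mathtt w$. Let $a^j(F)$ be a *chain* of $j$ nodes labeled $a$, with $F$ below the last one. Define the *blocks*
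$$B_i^0(t)=a(m_i^0,a(t)),\qquad B_i^1(t)=a(a(m_i^1,t)),$$
$$B_i^\bot(t)=a(a(t)),\qquad B_i^{01}(t)=a(m_i^0,a(m_i^1,t)).$$
Let $A_{n+1}=a^L(a,\mathtt w)$ and $A_i=a^L(B_i^{01}(A_{i+1}))$. There are two kinds of positive examples.

- The *short tree* is $A_1$ with 2 in place of $L$. It has height $\eta$.
- Each clause $C$ has a *clause tree*, obtained from $A_1$. At each level $i$ such that $x_i$ occurs in $C$, replace $B_i^{01}(t)$ by the two siblings $B_i^0(t)$ and $B_i^1(t)$. This gives at most eight branches. Delete $\mathtt w$ from those whose choices falsify $C$.

The negative example is $N_1$, where $N_{n+1}=a^{L+1}(a)$ and
$$N_i=a^{L+1}\big(B_i^{01}(N_{i+1}),\ B_i^\bot(A_{i+1})\big)\qquad\text{if $x_i$ is existential,}$$
$$N_i=a^{L+1}\Big(B_i^0(A_{i+1}),\ a\big(B_i^1(A_{i+1}),\ a(m_i^0,m_i^1,N_{i+1})\big)\Big)\qquad\text{if $x_i$ is universal.}$$
In the universal case, let $c_1$ be the last node of the chain and $c_2$ its second displayed child. All these trees have polynomial size.

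Call $\alpha\in\{0,1\}^{i-1}$ *winning* if $\Phi$ is true after its first $i-1$ variables are fixed to $\alpha$, and *losing* otherwise.

*If $\Phi$ is true, the sample is consistent.* For winning $\alpha$ we define a query $Y_\alpha$. If $|\alpha|=n$, let $Y_\alpha=\mathtt w$. If $|\alpha|=i-1<n$, consider
$$F^0=\Diamond(a\wedge\Diamond m_i^0\wedge\Diamond^+Y_{\alpha0}),\qquad
F^1=\Diamond\big(a\wedge\Diamond(a\wedge\Diamond m_i^1\wedge\Diamond^+Y_{\alpha1})\big).$$
Let $Y_\alpha=a\wedge F^0\wedge F^1$ if $x_i$ is universal. Otherwise let $Y_\alpha=a\wedge F^b$, where $\alpha b$ is winning. The query $a\wedge\Diamond^+Y_\varepsilon$ has no wildcards. It embeds in every positive example by following the corresponding blocks.

We show by downward induction that $Y_\alpha$ does not occur in $N_i$. This is clear for $i=n+1$. For $i\le n$, note that $Y_{\alpha b}$ requires a marker of the next level, or $\mathtt w$, within distance 3 of its root. So if $\Diamond^+Y_{\alpha b}$ matched at a parent of $m_i^b$ that lies above $N_{i+1}$, then $Y_{\alpha b}$ would occur inside $N_{i+1}$. The induction hypothesis excludes this.

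In the existential case $m_i^b$ has no other parent. In the universal case the remaining parents are in $B_i^0(A_{i+1})$ and $B_i^1(A_{i+1})$. Then $F^0$ can match only at $c_1$, and $F^1$ only at $c_2$. So $Y_\alpha$ matches nowhere.

*If $\Phi$ is false, the sample is inconsistent.* We use an auxiliary tree of exponential size. For $\alpha\in\{0,1,\bot\}^{i-1}$ with $i\le n$, let
$$Z_\alpha=a^L\big(B_i^0(Z_{\alpha0}),\ B_i^1(Z_{\alpha1}),\ B_i^\bot(Z_{\alpha\bot})\big).$$
For $|\alpha|=n$, let $Z_\alpha=a^L(a,\mathtt w)$ if $\alpha$ contains $\bot$ or satisfies the matrix, and $Z_\alpha=a^L(a)$ otherwise. A *lengthening* of $Z_\alpha$ replaces each of its chains, independently, by one at least as long. The following two claims show that every query accepting the positive examples also accepts $N_1$.

**Claim 1.** *If $\alpha\in\{0,1\}^{i-1}$ is losing, then some lengthening of $Z_\alpha$ matches at the root of $N_i$, and some lengthening matches at the child of that root.*

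This is clear for $i=n+1$. Let $i\le n$, and note that every $Z_{\alpha b}$, for $b\in\{0,1,\bot\}$, embeds in $A_{i+1}$. From either starting node, we lengthen the first chain so that it ends where required.

- Suppose $x_i$ is existential, so that $\alpha0$ and $\alpha1$ both lose. End at the last node of the chain of $N_i$. Send the blocks $0$ and $1$ to $B_i^{01}(N_{i+1})$, and the block $\bot$ to $B_i^\bot(A_{i+1})$.
- Suppose $x_i$ is universal and $\alpha1$ loses. End at $c_1$. Send the blocks $0$ and $\bot$ to $B_i^0(A_{i+1})$. Send the block $1$ through $c_2$, so that its continuation starts at the root of $N_{i+1}$.
- Suppose $x_i$ is universal and $\alpha0$ loses. End at $c_2$. Send the blocks $1$ and $\bot$ to $B_i^1(A_{i+1})$. Send the block $0$ to $a(m_i^0,m_i^1,N_{i+1})$, so that its continuation starts at the child of the root of $N_{i+1}$.

In each case the induction hypothesis completes the match.

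**Claim 2.** *A query $q$ that accepts all positive examples embeds in every lengthening of $Z_\varepsilon$.*

Because of the short tree, $q$ has height at most $\eta$, it uses no symbols other than $a$ and the markers, and its markers are leaves.

Put $\delta_i=(i-1)(L+2)$. In the clause trees and in $Z_\varepsilon$, the chains of level $i$ start at depth $\delta_i$ and the blocks start at depth $\delta_i+L$. The markers $m_i^0$, $m_i^1$ and $\mathtt w$ have depths $\delta_{i+1}-1$, $\delta_{i+1}$ and $\delta_{n+1}+L$, respectively.

Call a map from the nodes of $q$ to $\mathbb N$ *admissible* if it gives the root the value 0, gives the markers these depths, increases by one along child edges, and increases strictly along descendant edges. The depths in any embedding into a clause tree are admissible. Admissible maps are closed under pointwise minimum, so there is a least one, $d$.

Every node is connected to the root or to a marker through edges along which $d$ changes by exactly one. Otherwise $d$ could be lowered by one on its component. Paths in $q$ have at most $2\eta<K$ edges, so no node has a value $\delta_i+K$. An embedding in $Z_\varepsilon$ with depths $d$ therefore misses a node in the middle of every chain, and it survives any lengthening. It remains to construct such an embedding.

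For a node $x$ and $i\le n$ with $d(x)\ge\delta_i+L$, let $x^i$ be its topmost ancestor-or-self satisfying this inequality. Set $\alpha_i(x)=b$ if the subquery at $x^i$ contains $m_i^b$, and $\alpha_i(x)=\bot$ if it contains neither marker.

To see that this is well defined, embed $q$ in the tree of any clause containing the $i$-th variable. By the minimality of $d$, the image of $x^i$ has depth at least $\delta_i+L$. So the whole subquery at $x^i$ lands inside one subtree $B_i^0(\cdot)$ or $B_i^1(\cdot)$, and it cannot contain both markers. Moreover, if $\alpha_i(x)=b\ne\bot$, then every such embedding sends $x$ into a branch that chooses $b$. It follows that, for a node $x$ labeled $\mathtt w$, the word $\alpha(x)$ contains $\bot$ or satisfies every clause.

Map each non-marker $x$ to the $a$-node of depth $d(x)$ on the branch $\alpha(x)$ of $Z_\varepsilon$. Map each marker to the leaf with its label on its branch. That leaf exists: for $m_i^b$ by the definition of $\alpha_i$, and for $\mathtt w$ by the previous paragraph. The word of an ancestor of $x$ is a prefix of $\alpha(x)$, and $d$ is admissible, so all edges are preserved. This proves Claim 2 and the theorem. ∎

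## 7 Related work

The closest work is that of Staworko and Wieczorek [16, 17]. Their positive results require anchoring. Their exponential lower bound on characterizing examples does not limit a learner with equivalence tests, who never has to certify a hypothesis alone. Our reduction in Section 6 keeps their idea of one positive tree per clause. Cohen and Weiss [10] study consistency for tree patterns when the examples are graphs.

Carme, Ceresna and Goebel [6], and Ceresna [9], studied XPath in Angluin's model. As reported in [16], equivalence tests alone do not suffice for twigs. Amoth, Cull and Tadepalli [5] learn tree patterns with variables at the leaves, under a different matching semantics. Ten Cate and Dalmau [7] learn acyclic conjunctive queries with membership tests, and Fortin et al. [11] learn path-shaped temporal queries. We claim no novelty for the simplest special cases of Theorem 4.6, such as paths or queries with child edges only. We know of no earlier polynomial-time learner for a class containing all tame queries, and of no earlier lower bound for twigs that allows both kinds of tests and arbitrary hypotheses.

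Several of our tools have precedents. Enlarging negative examples to isolate a conjunct goes back to the Horn learner of Angluin, Frazier and Pitt [3]. Rebuilding a hypothesis from a growing table goes back to [1]. Tameness is related to the normal form used by Kimelfeld and Sagiv [13] for query minimization, which also restricts wildcards entered by descendant edges.

The encoding of bits by path lengths and the sliding chain are due to Miklau and Suciu [14]. Angluin and Kharitonov [4] introduced reductions that preserve membership tests, and Kharitonov [12] used pseudorandomness to prove hardness under fixed distributions. Our addition is Lemma 5.1, which makes the disjunction hold on every tree that a learner can build.

## 8 Conclusions and future work

Interaction makes all tame twig queries learnable in polynomial time, although fitting them to a passive sample is PSPACE-hard. Under (PRF), no efficient learner exists once tameness may fail at a single node.

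Three questions remain. Our hypotheses are twig queries but need not be tame, and it would be interesting to keep them within the class. The hard queries use a run of seven wildcards below a descendant edge, while tame queries allow one, and the intermediate lengths are open. Finally, the learner asks about documents that need not conform to any schema, and it is natural to ask which schemas still permit efficient learning.
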